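\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\TwoExp}{\textup{2-\textsc{ExpTime}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\mn}[1]{\mathsf{#1}}

\title{Uniform Interpolation for \ALC-TBoxes:\\
An Elementary Proof of the Complexity and Size Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lutz and Wolter that the existence
of uniform interpolants of \ALC-TBoxes is \TwoExp-complete, and of their
tight triple exponential bound on the size of these interpolants, when they
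exist. Both upper bounds come from one decreasing sequence of finite
relations between sets of types. They require no automata, bisimulations,
compactness, or pumping. Both lower bounds come from one TBox that follows
a single tape cell of a Turing machine. They do not rely on results about
conservative extensions.
\end{abstract}

\section{Introduction}

A user of a description logic ontology, or \emph{TBox}, often needs only
what it says about some set $\Sigma$ of its symbols. A \emph{uniform
$\Sigma$-interpolant} is a TBox that says exactly this, and uses no other
symbols. In the description logic \ALC, there need not be one. The TBox
$\{A\sqsubseteq B,\ B\sqsubseteq\exists r.B\}$, for instance, implies that
arbitrarily long $r$-paths start at each instance of $A$, and no finite set
of inclusions over $\{A,r\}$ has precisely these consequences. Lutz and
Wolter \cite{LW11} determined how hard it is to recognize this situation
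and how large interpolants can be.

\begin{theorem}[Lutz and Wolter]\label{main}\leavevmode
\begin{enumerate}
\item The problem whether an \ALC-TBox $\T$ has a uniform
$\Sigma$-interpolant, for given $\T$ and $\Sigma\subseteq\mn{sig}(\T)$, is
\TwoExp-complete.
\item If $\T$ has such an interpolant, then one of size at most
$2^{2^{2^{O(|\T|)}}}$ can be computed.
\item There are a four-element signature $\Sigma$ and \ALC-TBoxes $\T_n$,
$n\geq1$, of size $O(n^2)$ that have uniform $\Sigma$-interpolants, but none
of size less than $2^{2^n\cdot2^{2^n}}$.
\end{enumerate}
\end{theorem}

The proof in \cite{LW11} has several layers. Interpolants are characterized
by bisimulations, using compactness and saturated models. Non-existence is
then expressed by pairs of possibly infinite trees that agree up to a given
depth, and a pumping argument bounds the depth to be considered. Such pairs
are found by an emptiness test for alternating parity automata. The size
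bound additionally uses uniform interpolation for concepts \cite{CCMV06}.
The two lower bounds are transferred from the work of Ghilardi, Lutz, and
Wolter on conservative extensions \cite{GLW06}. The recent survey
\cite{JKK25} also approaches the existence problem through these pairs of
trees, and we know of no essentially different proof.

Our aim is to prove Theorem~\ref{main} directly. We (i)~express
non-existence by a pair of concepts of a special form, and (ii)~show that the
sets of types compatible with such pairs can be computed by an elimination
procedure. This procedure is the decision algorithm, and the bound on its
number of rounds bounds the role depth of an interpolant that we write down
explicitly. The only operations on models in (i) and (ii) are disjoint union
and the addition of one element. Finally, we (iii)~prove both lower bounds
with an encoding of computations that stores one bit per step instead of
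whole configurations. We use two outside results: satisfiability of
\ALC-concepts relative to TBoxes is in \textsc{ExpTime} \cite{Handbook}, and
alternating exponential space equals \TwoExp{} \cite{CKS81}.

Several ideas are inherited. Our criterion is a finite, syntactic version of
condition $(*_m)$ of \cite{LW11}. Pairs of sets of types already occur in
the pumping argument there, our interpolant unfolds the transition function
of their automaton, and forcing an infinite path to destroy an interpolant
is their device. From \cite{GLW06} come the bottom-up computation of sets of
types, the use of hidden symbols to detect errors in a computation, and the
use of binary trees of double exponential depth for the size bound. Our
special concepts are modal normal forms in the style of \cite{Fine75,JW95}.
Elimination goes back to Pratt \cite{Pratt79}, and has been applied to pairs
of sets of types for \emph{Craig} interpolants \cite{AJMOW23,JKW26}. Our use
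of it also resembles the classical test for definiteness of finite automata
\cite{PRS63}.

The upper bounds are proved in the main text, apart from one routine lemma.
That lemma and the lower bounds are proved in the appendix.

\section{Getting Started}\label{sec:start}

\emph{Concepts} are built from $\top$ and concept names using $\neg C$,
$C\sqcap D$, and $\exists r.C$, where $r$ is a role name. We use $\bot$,
$\sqcup$, $\forall r.C$, and exclusive or $\oplus$ as abbreviations. Empty
conjunctions are $\top$ and empty disjunctions are $\bot$. The \emph{role
depth} of a concept is its nesting depth of $\exists$. An
\emph{interpretation} $\I$ has a non-empty domain $\Delta^\I$ and interprets
concept names as subsets and role names as binary relations. The set $C^\I$
of \emph{instances} of $C$ is defined as usual, with $d\in(\exists r.C)^\I$
iff some $r$-successor of $d$ is in $C^\I$.

A \emph{TBox} $\T$ is a finite set of inclusions $C\sqsubseteq D$, and its
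\emph{models} are the $\I$ with $C^\I\subseteq D^\I$ for each of them. We
write $\models$ for entailment, $|\T|$ for the number of symbol occurrences
in $\T$, and $\mn{sig}(\T)$ for its \emph{signature}, the set of concept and
role names in it. The prefix ``$\Sigma$-'' means that only names from
$\Sigma$ are used. The concepts satisfied by an element depend only on the
part of the interpretation reachable from it. In particular, disjoint unions
of models of $\T$ are models of $\T$.

\begin{definition}
Let $\Sigma\subseteq\mn{sig}(\T)$. A \emph{uniform $\Sigma$-interpolant} of
$\T$ is a $\Sigma$-TBox that entails the same $\Sigma$-inclusions as $\T$.
\end{definition}

Thus $\T$ entails each of its uniform $\Sigma$-interpolants, and any two of
them are equivalent. For the upper bounds, we fix a non-empty $\T$ and
$\Sigma\subseteq\mn{sig}(\T)$, and let $n=|\T|$. We denote the concept names
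in $\Sigma$ by $\Sigma_C$ and the role names by $\Sigma_R$. A concept is
\emph{consistent} if it has an instance in a model of $\T$.

For $a\subseteq\Sigma_C$, let
$\mn{lit}(a)=\bigsqcap_{A\in a}A\sqcap\bigsqcap_{A\in\Sigma_C\setminus a}\neg A$.
For a finite set $\Gamma$ of pairs $(r,C)$ with $r\in\Sigma_R$, let
\[
\nabla(a,\Gamma)=\mn{lit}(a)\sqcap\bigsqcap_{(r,C)\in\Gamma}\exists r.C
\sqcap\bigsqcap_{r\in\Sigma_R}\forall r.\bigsqcup_{(r,C)\in\Gamma}C .
\]
We write $\nabla(a;r_iC_i)$ if $\Gamma$ is given by a list
$(r_1,C_1),\dots,(r_k,C_k)$. Lists may be empty and may contain repetitions.

\begin{definition}
\emph{Patterns} are defined inductively: $\top$ is a pattern, and if the
$P_i$ are patterns, then $\nabla(a;r_iP_i)$ is a pattern with
\emph{children} $P_i$. We set $P\approx_0Q$ for all patterns $P,Q$. We set
$P\approx_{m+1}Q$ if one can write
\[
P=\nabla(a;r_iP_i)\text{ and }Q=\nabla(a;r_iQ_i)
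\quad\text{with }P_i\approx_mQ_i\text{ for all }i.
\]
\end{definition}

The children of a consistent pattern are consistent. Every element $d$ of an
interpretation $\I$ is an instance of the patterns $\chi_0(d)=\top$ and
\[
\chi_{k+1}(d)=\nabla\bigl(\{A\in\Sigma_C\mid d\in A^\I\},\
\{(r,\chi_k(e))\mid r\in\Sigma_R,\ (d,e)\in r^\I\}\bigr).
\]
By induction on $k$, only finitely many patterns $\chi_k(d)$ arise as $\I$
and $d$ vary. So the definition also makes sense for infinite $\I$.

\begin{lemma}\label{basic}
For all $m\geq0$:
\begin{enumerate}
\item $P\approx_{m+1}Q$ implies $P\approx_mQ$;
\item $\chi_k(d)\approx_m\chi_\ell(d)$ whenever $k,\ell\geq m$;
\item if $P\approx_mQ$, then any instance of $P$ and any instance of $Q$,
possibly in different interpretations, satisfy the same $\Sigma$-concepts of
role depth less than $m$.
\end{enumerate}
\end{lemma}

\section{Characterizing Existence by Patterns}\label{sec:char}

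A finite TBox can inspect the surroundings of an element only to a bounded
depth. The following pairs of patterns show that a given depth is too small.

\begin{definition}
Let $m\geq1$. An \emph{$m$-defect} is a pair of patterns $P\approx_mQ$ such
that $Q$ and all children of $P$ are consistent, but $P$ is not.
\end{definition}

\begin{example}
Let $\T=\{A\sqsubseteq B,\ B\sqsubseteq\exists r.B\}$ and $\Sigma=\{A,r\}$.
Put $P_0=\nabla(\emptyset,\emptyset)$, $Q_0=\top$,
$P_{k+1}=\nabla(\emptyset;rP_k)$, and $Q_{k+1}=\nabla(\emptyset;rQ_k)$. Then
$\nabla(\{A\};rP_k)$ and $\nabla(\{A\};rQ_k)$ form a $(k+1)$-defect. The
first pattern makes all $r$-paths end after $k+1$ steps, while the second
allows them to continue.
\end{example}

\begin{theorem}\label{char}
Let $m\geq1$.
\begin{enumerate}
\item If there is an $m$-defect, then $\T$ has no uniform
$\Sigma$-interpolant of role depth less than $m$.
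\item If there is no $m$-defect, then every interpretation in which all
$\chi_m(d)$ are consistent satisfies all $\Sigma$-inclusions entailed by
$\T$.
\end{enumerate}
Consequently, $\T$ has a uniform $\Sigma$-interpolant iff for some $m$ there
is no $m$-defect.
\end{theorem}

\begin{proof}
(1) Let $(P,Q)$ be an $m$-defect with $P=\nabla(a;r_iP_i)$, and suppose that
$\U$ is such an interpolant. Take disjoint models of $\T$ containing
instances $e_i$ of the $P_i$. Add a new element $d$ that satisfies exactly
the concept names in $a$ and has an $r_i$-edge to $e_i$ for each $i$. Then
$d$ is an instance of $P$. The inclusions of $\U$ hold at the old elements
since $\T\models\U$. For the same reason they hold at some instance of $Q$,
and hence at $d$ by Lemma~\ref{basic}(3). Thus
$\U\not\models P\sqsubseteq\bot$ although $\T\models P\sqsubseteq\bot$, a
contradiction.

(2) Let $\I$ be such an interpretation. We show by induction on $k\geq m$
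that $\chi_k(d)$ is consistent for all $d\in\Delta^\I$. If this holds for
$k$, then $\chi_k(d)$ and all children of $\chi_{k+1}(d)$ are consistent.
Since $\chi_{k+1}(d)\approx_m\chi_k(d)$ and there is no $m$-defect,
$\chi_{k+1}(d)$ is consistent too.

Now let $C\sqsubseteq D$ be a $\Sigma$-inclusion entailed by $\T$, let
$d\in\Delta^\I$, and let $k\geq m$ exceed the role depths of $C$ and $D$.
The pattern $\chi_k(d)$ has an instance in a model of $\T$, and the
inclusion holds there. As $\chi_k(d)\approx_k\chi_k(d)$, it holds at $d$ by
Lemma~\ref{basic}(3).

In the last assertion, ``only if'' follows from (1). For ``if'', take the
finitely many inclusions $P\sqsubseteq\bot$ with $P$ an inconsistent pattern
of the form $\chi_m(d)$. They follow from $\T$, so by (2) they form a
uniform $\Sigma$-interpolant.
\end{proof}

\section{Pair Elimination / Complexity}\label{sec:compl}

To search for defects, we replace each pattern by a set of types. Let
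$\mn{sub}(\T)$ be the set of subconcepts occurring in $\T$. The \emph{type}
$\mn{tp}(d)$ of an element is the set of members of $\mn{sub}(\T)$ that it
satisfies. Let $\mn{TP}$ be the set of types realized in models of $\T$. It
has at most $2^n$ members and is computable in exponential time, by one
satisfiability test for each subset of $\mn{sub}(\T)$. The \emph{profile} of
a pattern is
\[
[P]=\{\mn{tp}(d)\mid d\text{ is an instance of $P$ in a model of }\T\}.
\]
So $[\top]=\mn{TP}$, and $P$ is consistent iff $[P]\neq\emptyset$.

For $t,u\in\mn{TP}$, let $t\leadsto_ru$ mean that $t$ contains every
$\exists r.C\in\mn{sub}(\T)$ with $C\in u$. For $a\subseteq\Sigma_C$ and a
list of pairs $(r_i,X_i)$ with $r_i\in\Sigma_R$ and $X_i\subseteq\mn{TP}$,
let $\delta(a;r_iX_i)$ be the set of all $t\in\mn{TP}$ such that
\begin{itemize}
\item[(a)] $t\cap\Sigma_C=a$;
\item[(b)] for each $i$, there is a $u\in X_i$ with $t\leadsto_{r_i}u$;
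\item[(c)] for each $\exists r.C\in t$ with $r\in\Sigma_R$, there are $i$
and $u\in X_i$ with $r_i=r$, $t\leadsto_ru$, and $C\in u$.
\end{itemize}

\begin{lemma}\label{compose}
$[\nabla(a;r_iP_i)]=\delta(a;r_i[P_i])$.
\end{lemma}

\begin{proof}
The type of an instance of $\nabla(a;r_iP_i)$ in a model of $\T$ satisfies
(a), and the types of its successors witness (b) and (c).

Conversely, let $t\in\delta(a;r_i[P_i])$. By taking a disjoint union, we find
a model of $\T$ with an element $d$ of type $t$ and, for all $i$ and
$u\in[P_i]$, an instance of $P_i$ of type $u$. Add a new element $d'$ with
the same concept names as $d$ and, for $r\notin\Sigma$, the same
$r$-successors. For each $i$, draw an $r_i$-edge from $d'$ to every old
instance $e$ of $P_i$ with $t\leadsto_{r_i}\mn{tp}(e)$. The old elements are
unaffected, and $d'$ is an instance of $\nabla(a;r_iP_i)$ by (a) and (b).

Moreover, $d'$ satisfies a concept $\exists r.C\in\mn{sub}(\T)$ iff it
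belongs to $t$. This is clear for $r\notin\Sigma$. For $r\in\Sigma$, ``if''
holds by (c) and ``only if'' by the definition of $\leadsto_r$. Taking
Boolean combinations gives $\mn{tp}(d')=t$. Hence the inclusions of $\T$
hold at $d'$ as they do at $d$, and $t\in[\nabla(a;r_iP_i)]$.
\end{proof}

The algorithm computes the relations
\[
R_m=\{([P],[Q])\mid P\approx_mQ\text{ and }P,Q\text{ are consistent}\}.
\]
Clearly $R_0=\mathcal F\times\mathcal F$, where $\mathcal F$ is the family
of non-empty profiles. By Lemma~\ref{compose}, $\mathcal F$ is the least
family that contains $\mn{TP}$ (if non-empty) and every non-empty
$\delta(a;r_iX_i)$ with all $X_i\in\mathcal F$. For a relation $R$ between
sets of types, let $\Phi(R)$ be the set of all pairs
\[
\bigl(\delta(a;r_iX_i),\ \delta(a;r_iY_i)\bigr)
\qquad\text{with }(X_i,Y_i)\in R\text{ for all }i.
\]
Let $N=4^{2^n}$, a bound on the number of pairs of sets of types.

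\begin{theorem}\label{elim}
For all $m\geq0$:
\begin{enumerate}
\item $R_{m+1}$ consists of the pairs in $\Phi(R_m)$ with both components
non-empty;
\item there is an $(m+1)$-defect iff $(\emptyset,Y)\in\Phi(R_m)$ for some
$Y\neq\emptyset$.
\end{enumerate}
Moreover, $\T$ has a uniform $\Sigma$-interpolant iff there is no
$(N+1)$-defect.
\end{theorem}

\begin{proof}
By Lemma~\ref{compose} and the definition of $\approx_{m+1}$, $\Phi(R_m)$
consists of the pairs $([P],[Q])$ such that $P\approx_{m+1}Q$ and all
children of $P$ and $Q$ are consistent. Since consistent patterns have
consistent children, (1) and (2) follow.

By Lemma~\ref{basic}(1), $R_0\supseteq R_1\supseteq\cdots$. By (1), this
sequence is constant from its first repetition on, so $R_m=R_N$ for all
$m\geq N$. If there is an $(N+1)$-defect, then there are $m$-defects for all
larger $m$ by (2), and for all smaller $m\geq1$ by Lemma~\ref{basic}(1). Now
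apply Theorem~\ref{char}.
\end{proof}

The decision procedure is therefore as follows.
\begin{quote}
Compute $\mathcal F$ and set $R=\mathcal F\times\mathcal F$. Replace $R$ by
$R\cap\Phi(R)$ until it no longer changes. Answer ``yes'' iff $\Phi(R)$
contains no pair $(\emptyset,Y)$ with $Y\neq\emptyset$.
\end{quote}
To bound its running time, we observe that short lists suffice. Given
$\delta(a;r_iX_i)$, mark for each type in this set at most $n$ indices that
witness (c). For each type violating (b), mark one index at which it does
so. Deleting unmarked entries does not change the value of $\delta$, because
deletion cannot destroy (b) and cannot repair (a) or (c). At most $n2^n$
indices are marked for each of the two components of a pair. So lists of
length at most $2n2^n$ suffice to compute $\mathcal F$ and $\Phi(R)$. Each
round thus evaluates $\delta$ on at most
$2^n(nN+1)^{2n2^n}=2^{2^{O(n)}}$ arguments or pairs of arguments, and both
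iterations take at most $N+1$ rounds. This proves the upper bound in
Theorem~\ref{main}(1).

\medskip

We turn to the lower bound, where $n\geq1$ is a new parameter. Consider an
alternating Turing machine $M$ on a cyclic tape of $2^n$ bits, all initially
$0$. Its states are existential, universal, accepting, or rejecting, and the
initial one is $q_0$. For each state $q$ and scanned bit $x$ there are two
transitions $\mn{step}_j(q,x)=(q',y,\mu)$, $j\in\{0,1\}$, giving the new
state, the written bit, and the move $\mu=\pm1$. A \emph{configuration} is a
pair $c=(q,\tau)$, where $\tau(z)$ is the bit at offset
$z\in\mathbb Z/2^n\mathbb Z$ \emph{from the head}. Its two successors are
denoted by $c\cdot j$. We require that every computation branch reaches an
accepting or rejecting state, where it stops. So the computation tree is
finite.

Since alternating exponential space equals \TwoExp{} \cite{CKS81}, every
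problem in \TwoExp{} reduces in polynomial time to acceptance for such pairs
$(M,n)$, with $n$ in unary. Indeed, one can code the tape alphabet in binary,
let the first states write the input, force halting with a step counter, and
choose $n$ so large that the tape is never exhausted.

We describe computations using role names $r_0,r_1$ and a concept name
$\mn{Bit}$ for the scanned bit. Write $C^{(1)}$ for $C$ and $C^{(0)}$ for
$\neg C$. Let $E_q$ be $\exists r_0.\top\sqcup\exists r_1.\top$ for
existential $q$ and $\exists r_0.\top\sqcap\exists r_1.\top$ for universal
$q$. For $c=(q,\tau)$ in the computation tree, let $K_c$ be $\top$ if $q$ is
accepting, $\bot$ if $q$ is rejecting, and otherwise
\[
K_c=\mn{Bit}^{(\tau(0))}\sqcap E_q\sqcap
\forall r_0.K_{c\cdot0}\sqcap\forall r_1.K_{c\cdot1}.
\]
By induction from the leaves, $K_c$ holds at the root of some finite
$r_0,r_1$-tree if $M$ accepts from $c$, and is unsatisfiable otherwise. Let
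$K$ be $K_c$ for the initial configuration. With new concept names $S$ and
$B$, put
\[
\G^-=\{\top\sqsubseteq\forall r_0.\neg S\sqcap\forall r_1.\neg S,\quad
S\sqcap K\sqsubseteq B\}.
\]
This TBox can be huge, but additional concept names make it small.

\begin{lemma}\label{gadget}
In time polynomial in $|M|$ and $n$, one can construct a TBox $\G$ of size
$O(|M|n^2)$, whose signature consists of $S,B,\mn{Bit},r_0,r_1$ and
auxiliary concept names, with the following property. For every TBox
$\mathcal H$ without auxiliary names, $\G\cup\mathcal H$ and
$\G^-\cup\mathcal H$ entail the same inclusions without auxiliary names.
\end{lemma}

As \TwoExp{} is closed under complement, the next result completes
Theorem~\ref{main}(1).

\begin{theorem}\label{hard}
For $M$ and $n$ as above and a new role name $s$, the TBox
$\G\cup\{B\sqsubseteq\exists s.B\}$ has a uniform
$\{S,\mn{Bit},r_0,r_1,s\}$-interpolant iff $M$ does not accept.
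\end{theorem}

\section{Explicit Interpolants / Interpolant Size}\label{sec:size}

We return to the fixed $\T$ and $\Sigma$, with $n=|\T|$. The interpolant in
the proof of Theorem~\ref{char} lists patterns one by one. It is much
shorter to express Conditions (a)--(c) as concepts. For $t\in\mn{TP}$, let
$D_t^0=\top$ and
\[
D_t^{k+1}=\mn{lit}(t\cap\Sigma_C)
\sqcap\bigsqcap_{r\in\Sigma_R}
 \Bigl(\forall r.\bigsqcup_{t\leadsto_ru}D_u^k\Bigr)
\sqcap\bigsqcap_{\substack{\exists r.C\in t\\ r\in\Sigma_R}}
 \Bigl(\exists r.\bigsqcup_{\substack{t\leadsto_ru\\ C\in u}}D_u^k\Bigr).
\]

\begin{theorem}\label{upper}
If $\T$ has a uniform $\Sigma$-interpolant, then
$\U=\{\top\sqsubseteq\bigsqcup_{t\in\mn{TP}}D_t^{N+1}\}$ is one. It can be
written down in time $2^{2^{2^{O(n)}}}$.
\end{theorem}

\begin{proof}
Lemma~\ref{compose} and induction on $k$ show that an element $d$ of any
interpretation satisfies $D_t^k$ iff $t\in[\chi_k(d)]$. So the models of
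$\U$ are exactly the interpretations in which all $\chi_{N+1}(d)$ are
consistent. In particular, $\T\models\U$. By Theorem~\ref{elim} there is no
$(N+1)$-defect, so by Theorem~\ref{char}(2), $\U$ entails all
$\Sigma$-inclusions that $\T$ does. Each step from $k$ to $k+1$ multiplies
the maximal size of the $D_t^k$ by $O(n2^n)$. The size of $\U$ and the time
to write it are therefore at most $2^{O(nN)}$.
\end{proof}

This proves Theorem~\ref{main}(2). Part (3) follows by applying
Lemma~\ref{gadget} to a machine that just counts.

\begin{theorem}\label{lower}
Let $\Sigma=\{S,\mn{Bit},r_0,r_1\}$. For each $n\geq1$ there is a TBox
$\T_n$ of size $O(n^2)$ that has a uniform $\Sigma$-interpolant, and such
that every uniform $\Sigma$-interpolant of $\T_n$ contains at least
$2^{2^n\cdot2^{2^n}}$ occurrences of $\exists$.
\end{theorem}

\section{Conclusions}

The upper bounds for uniform interpolation in \ALC{} rest on two facts: the
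profile of a pattern can be computed from those of its children, and the
relations $R_m$ decrease. The lower bounds rest on the fact that a wrongly
reported bit can be exposed by following one tape cell. We have not reproved
the bisimulation characterization or the automata representation of
interpolants from \cite{LW11}. They are of independent interest, but
Theorem~\ref{main} does not need them. Our arguments use that adding a
predecessor leaves old elements unaffected and that models are closed under
disjoint union. Inverse roles and nominals are therefore not covered.

\appendix

\section{Proofs for Section~\ref{sec:start}}

\begin{proof}[Proof of Lemma~\ref{basic}]
We use induction on $m$. All three claims are trivial for $m=0$, so let
$m>0$.

(1) Apply the induction hypothesis to the pairs $P_i\approx_mQ_i$ that
witness $P\approx_{m+1}Q$.

(2) List the finitely many triples $(r,\chi_{k-1}(e),\chi_{\ell-1}(e))$,
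where $r\in\Sigma_R$ and $e$ is an $r$-successor of $d$. By the induction
hypothesis, this list witnesses $\chi_k(d)\approx_m\chi_\ell(d)$.

(3) Let $d$ and $d'$ be instances of $\nabla(a;r_iP_i)$ and
$\nabla(a;r_iQ_i)$, with $P_i\approx_{m-1}Q_i$. They agree on $\Sigma_C$.
Suppose that $d$ satisfies a $\Sigma$-concept $\exists r.C$ of role depth
less than $m$, witnessed by $e$. Then $e$ is an instance of some $P_i$ with
$r_i=r$. The element $d'$ has an $r$-successor in $Q_i$, which satisfies $C$
by the induction hypothesis. So $d'$ satisfies $\exists r.C$. The converse
is symmetric, and the claim follows by taking Boolean combinations.
\end{proof}

\section{Proofs for Section~\ref{sec:compl}}

The concept $K$ fails exactly if some path leads to a rejecting state, a
missing successor, or a wrong value of $\mn{Bit}$. The first wrong value on
a path can be detected by following a single cell, guessed at the start.

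Accordingly, a \emph{view} is a triple $v=(q,z,b)$ of a state, an offset,
and a bit. The \emph{views of} a configuration $(q,\tau)$ are the triples
$(q,z,\tau(z))$. If $\mn{step}_j(q,x)=(q',y,\mu)$, let
\[
\mn{next}(v,x,j)=(q',z-\mu,b'),
\quad\text{where $b'=y$ if $z=0$, and $b'=b$ otherwise.}
\]
By the definition of a machine step, for $c=(q,\tau)$,
\begin{equation}\tag{$\dagger$}
v\mapsto\mn{next}(v,\tau(0),j)\text{ maps the views of $c$ onto the views of
$c\cdot j$.}
\end{equation}

The auxiliary names are $A_q$ for each state $q$, $Z_0,\dots,Z_{n-1}$,
$\mn{Cell}$, and $\mn{Err}$. An element \emph{carries} $(q,z,b)$ if it
satisfies $A_q\sqcap\mn{Cell}^{(b)}$ and the $Z_k$ give the binary digits of
$z$, with $Z_0$ least significant. We use the abbreviations
\begin{align*}
\mn{Zero}&=\textstyle\bigsqcap_{k<n}\neg Z_k, &
W_y&=(\mn{Zero}\sqcap\top^{(y)})\sqcup(\neg\mn{Zero}\sqcap\mn{Cell}),\\
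F_{k,1}&=\textstyle\bigsqcap_{\ell<k}\neg Z_\ell, &
F_{k,-1}&=\textstyle\bigsqcap_{\ell<k}Z_\ell,
\end{align*}
and
$\mn{set}_j(A,C)=(C\sqcap\forall r_j.A)\sqcup(\neg C\sqcap\forall r_j.\neg A)$.
Here $W_y$ is the new content of the cell, and $F_{k,\mu}$ says that digit
$k$ flips when $\mu$ is subtracted. Let $H_q$ be $\bot$ for accepting $q$,
$\top$ for rejecting $q$, and otherwise
\[
H_q=\neg E_q\sqcup\bigl(\mn{Zero}\sqcap(\mn{Bit}\oplus\mn{Cell})\bigr)
\sqcup\exists r_0.\mn{Err}\sqcup\exists r_1.\mn{Err}.
\]
The TBox $\G$ consists of the following inclusions, for all states $q$ and
all $x,j\in\{0,1\}$, where $\mn{step}_j(q,x)=(q',y,\mu)$:
\begin{align}
\top&\sqsubseteq\forall r_0.\neg S\sqcap\forall r_1.\neg S \tag{G1}\\
S&\sqsubseteq B\sqcup(A_{q_0}\sqcap\neg\mn{Cell}\sqcap\mn{Err}) \tag{G2}\\
A_q\sqcap\mn{Bit}^{(x)}&\sqsubseteq\forall r_j.A_{q'}\sqcap
\mn{set}_j(\mn{Cell},W_y)\sqcap
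\bigsqcap_{k<n}\mn{set}_j(Z_k,Z_k\oplus F_{k,\mu}) \tag{G3}\\
A_q\sqcap\mn{Err}&\sqsubseteq H_q. \tag{G4}
\end{align}
Its size is $O(|M|n^2)$. The inclusions (G3) say precisely that if an
element carries $v$ and satisfies $\mn{Bit}^{(x)}$, then its
$r_j$-successors carry $\mn{next}(v,x,j)$.

\begin{proof}[Proof of Lemma~\ref{gadget}]
We first show that $\G\models\G^-$. Both claims below are proved by
induction on $c=(q,\tau)$, starting at the leaves of the computation tree.

\smallskip\noindent
\textbf{Claim 1.} In a model of $\G$, no instance $d$ of $\mn{Err}$ that
carries a view of $c$ satisfies $K_c$.

\smallskip\noindent
For accepting $q$ there is no such $d$ by (G4), and for rejecting $q$ we
have $K_c=\bot$. Otherwise, suppose that $d$ satisfies $K_c$. Then it
satisfies $E_q$ and $\mn{Bit}^{(\tau(0))}$, so the first two disjuncts of
$H_q$ fail at $d$. By (G4), some $r_j$-successor of $d$ is in $\mn{Err}$. By
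(G3) and $(\dagger)$, this successor carries a view of $c\cdot j$. It also
satisfies $K_{c\cdot j}$, contrary to the induction hypothesis.

\smallskip
Every $(q_0,z,0)$ is a view of the initial configuration. So Claim~1 and
(G2) give $\G\models S\sqcap K\sqsubseteq B$, and hence $\G\models\G^-$.

For the converse, let $\I$ be a model of $\G^-\cup\mathcal H$. Define $\J$
on the pairs $(d,v)$, with $d\in\Delta^\I$ and $v=(q,z,b)$ a view, as
follows.
\begin{itemize}
\item $(d,v)$ has the same non-auxiliary concept names as $d$, and carries
$v$ and no other view.
\item If $(d,e)\in r_j^\I$ and $d$ satisfies $\mn{Bit}^{(x)}$, there is an
$r_j$-edge from $(d,v)$ to $(e,\mn{next}(v,x,j))$.
\item If $(d,e)\in r^\I$ for another role name $r$, there is an $r$-edge
from $(d,v)$ to every $(e,v')$.
\item $\mn{Err}^\J$ is the least solution of ``$(d,v)$ is in $\mn{Err}$ iff
it satisfies $H_q$''. It exists because $H_q$ is monotone in $\mn{Err}$.
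\end{itemize}
Then $\J$ satisfies (G1), (G3), and (G4).

\smallskip\noindent
\textbf{Claim 2.} If $d\notin K_c^\I$, then $(d,v)\in\mn{Err}^\J$ for some
view $v$ of $c$.

\smallskip\noindent
The state $q$ cannot be accepting. If it is rejecting, or if $d$ violates
$E_q$, any view of $c$ will do. If $d$ violates $\mn{Bit}^{(\tau(0))}$, take
$v=(q,0,\tau(0))$. In the remaining case, $d$ satisfies
$\mn{Bit}^{(\tau(0))}$ and has an $r_j$-successor $e\notin K_{c\cdot j}^\I$.
By the induction hypothesis, $(e,v')\in\mn{Err}^\J$ for a view $v'$ of
$c\cdot j$. By $(\dagger)$, $v'=\mn{next}(v,\tau(0),j)$ for a view $v$ of
$c$. Then $(d,v)$ satisfies $\exists r_j.\mn{Err}$ and so lies in
$\mn{Err}^\J$.

\smallskip
Now delete all pairs at which (G2) fails. These are instances of $S$ and
have no incoming $r_0$- or $r_1$-edges, so what remains satisfies all of
$\G$. For every $d$, some pair $(d,v)$ remains. Indeed, only elements
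$d\in(S\sqcap\neg B)^\I$ lose pairs, and for these $d\notin K^\I$, so
Claim~2 supplies a pair that satisfies (G2).

It follows that every edge leaving $d$ lifts to an edge leaving each
remaining $(d,v)$. Every edge between pairs also projects to an edge of
$\I$. By induction on concepts, $d$ and each remaining $(d,v)$ satisfy the
same concepts without auxiliary names. We have thus obtained a model of
$\G\cup\mathcal H$ that violates the same inclusions without auxiliary names
as $\I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
Let $\Sigma=\{S,\mn{Bit},r_0,r_1,s\}$. By Lemma~\ref{gadget}, the given TBox
entails the same $\Sigma$-inclusions as
$\T^-=\G^-\cup\{B\sqsubseteq\exists s.B\}$.

If $M$ does not accept, then $K$ is unsatisfiable. Every model of (G1)
becomes a model of $\T^-$ when $B$ is made empty. So (G1) alone is a uniform
$\Sigma$-interpolant.

Now let $M$ accept, and suppose that $\U$ is a uniform $\Sigma$-interpolant
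of role depth at most $m$, where $m\geq1$. Take an $r_0,r_1$-tree whose root
$d$ satisfies $K$, and make $S$ true at $d$ only. Obtain $\I_\infty$ and
$\I_m$ by attaching to $d$ an $s$-path of new elements, with infinitely many
edges and with $m$ edges respectively.

With $B$ true exactly at $d$ and along the path, $\I_\infty$ is a model of
$\T^-$. So the inclusions of $\U$ hold at $d$ in $\I_\infty$, and hence in
$\I_m$, which agrees with it on $\Sigma$ up to depth $m$. They also hold at
the other elements of $\I_m$, since these are closed under successors and
form a model of $\T^-$ with $B$ empty. Thus $\I_m\models\U$. But $\I_m$
violates the $\Sigma$-inclusion
$S\sqcap K\sqsubseteq(\exists s.)^{m+1}\top$, which $\T^-$ entails. This is
a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:size}}

\begin{proof}[Proof of Theorem~\ref{lower}]
We run a fixed machine $M$ on a cyclic tape of $2^{n+1}$ cells. It marks its
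starting cell with $1$, leaves the other even cells at $0$, and treats the
$2^n$ odd cells as a binary counter. It always moves right, adds one to the
counter on each lap, and accepts when a carry reaches the marked cell. This
happens after $L\geq2^n\cdot2^{2^n}$ steps. We make all non-accepting states
universal, with $\mn{step}_0=\mn{step}_1$.

Let $\T_n=\G\cup\{B\sqsubseteq\bot\}$, with $\G$ constructed for $M$ and
$n+1$. Then $|\T_n|=O(n^2)$. By Lemma~\ref{gadget}, the TBox $\U_0$
consisting of (G1) and $S\sqcap K\sqsubseteq\bot$ is a uniform
$\Sigma$-interpolant of $\T_n$. Let $\U$ be any uniform
$\Sigma$-interpolant of $\T_n$. It is equivalent to $\U_0$.

Let $\I$ be the tree of binary words of length at most $L$, with $r_j$-edges
from $w$ to $wj$. Make $S$ true at the root only. At depth $i<L$, give
$\mn{Bit}$ the value scanned by $M$ after $i$ steps. The root satisfies $K$,
so $\I\not\models\U_0$, whereas the other elements form a model of $\U_0$.
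Hence the root satisfies $C\sqcap\neg D$ for some $C\sqsubseteq D$ in $\U$.
If any one leaf $w$ is deleted, its parent violates
$\exists r_0.\top\sqcap\exists r_1.\top$ and the root no longer satisfies
$K$. The result is a model of $\U_0$, so its root does not satisfy
$C\sqcap\neg D$.

Define the \emph{address} of an occurrence of $\exists r_j$ in a
$\Sigma$-concept to be the word formed by the role indices of the
restrictions enclosing it, outermost first, followed by $j$. Let $w=uv$ be a
leaf, with $v$ non-empty. If deleting $w$ changes the truth value of a
concept at $u$, then that concept has an occurrence with address $v$. This
follows by induction on the concept. Concept names and $\top$ do not change,
and the Boolean cases are immediate. For $\exists r_j.C'$, a change requires
$v=jv'$, where either $v'$ is empty or the truth value of $C'$ changes at
$uj$.

Taking $u$ to be the root, we see that each of the $2^L$ leaves is an
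address in $C\sqcap\neg D$. So $\U$ contains at least
$2^L\geq2^{2^n\cdot2^{2^n}}$ occurrences of $\exists$.
\end{proof}

\end{document}
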